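# Three Laws for Syntax Monads of Moderate Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic libraries for substitution ask their users to verify a fixed list of equations about one recursion combinator. For *decorated traversable monads* (DTMs), Dunn, Tannen and Zdancewic proved that four such equations are equivalent to a categorical definition. The fourth says that the combinator commutes with every morphism of applicative functors. Laws of this kind are usually postulated or justified by parametricity. Working in classical set theory, we show that DTMs are equivalent to structures satisfying only purity, unit and composition laws over the injection-preserving applicative functors, provided that $|TI|<2^{2^{|I|}}$ for arbitrarily large sets $I$. The morphism law then becomes a theorem. Every accessible functor meets the size bound, and the bound is sharp: a structure with $|TI|=2^{2^{|I|}}$ for all infinite $I$ can satisfy the three laws without being a DTM. None of the three laws can be dropped.

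## 1 Introduction

A mechanized account of a programming language needs many small facts about variables and substitution. One would like to prove them once, from an interface that each new syntax can implement. The Tealeaves library [2] uses decorated traversable monads for this purpose. Dunn, Tannen and Zdancewic [1] justified the interface with a representation theorem: monoids in a category of decorated traversable functors are the same as combinators $\mathrm{binddt}$ satisfying four Kleisli-style laws.

Three of those laws resemble the laws of a monad. The fourth relates the instances of $\mathrm{binddt}$ at any two applicative functors connected by a morphism. In functional programming the corresponding law is treated as a free theorem [9, 10]. That argument is unavailable for an arbitrary family of functions on sets, which may inspect the applicative functor it is given. Set-theoretic accounts therefore assume the law [1, 6, 8]. This paper determines when it can be derived.

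**Contributions.** Call a set-forming operation $T$ *moderate* if $|TI|<2^{2^{|I|}}$ for infinite sets $I$ of arbitrarily large cardinality. Accessible functors, including all inductive syntax types, are moderate because they satisfy $|TI|\le 2^{|I|}$ for large $I$. We prove three results.

- Suppose a moderate functor distributes over the injection-preserving applicative functors, compatibly with $\mathrm{pure}$ and with composition. Then it is a finitary container with its standard traversal. In particular, the distribution is natural in the applicative functor (Theorem 3.9).
- We strengthen the representation theorem of [1]. For moderate $T$, the identity law and the morphism law can be replaced by one of their joint consequences, the purity law, with the combinator given on injection-preserving applicatives. Such a three-law structure extends to a DTM *if and only if* $T$ is moderate, and the extension is unique (Theorem 4.2).
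- The size bound is optimal (Theorem 4.3). The three laws are independent, and purity cannot be weakened to the identity law (Lemma 4.4).

**Layout.** Section 2 recalls applicative functors and the four-law presentation. Section 3 studies traversals that are not assumed natural. Section 4 proves the three-law representation and its sharpness. Section 5 discusses earlier work, and Section 6 lists open questions. The appendix contains one routine calculation.

We work classically, with choice. Sets belong to a fixed Grothendieck universe, so that families indexed by endofunctors of $\mathbf{Set}$ make sense. We write $1=\{\star\}$, and $Y^*$ for the free monoid on $Y$. For a functor $T$, an element $t\in TY$ and a function $a:Y\to A$, we abbreviate $(Ta)(t)$ to $t[a]$.

## 2 Laws for a Recursion Combinator

We use the monoidal form of McBride and Paterson's definition [4].

**Definition 2.1.** An *applicative functor* is a functor $F:\mathbf{Set}\to\mathbf{Set}$ with natural maps
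$$\mathrm{pure}:A\to FA,\qquad \otimes:FA\times FB\to F(A\times B),$$
such that $\otimes$ is associative with unit $\mathrm{pure}\,\star$, up to the canonical bijections. An *applicative morphism* is a natural transformation preserving both operations.

The composite $FG$ is applicative, with $\mathrm{pure}^{FG}=\mathrm{pure}^F\circ\mathrm{pure}^G$ and $x\otimes y=F(\otimes^G)(x\otimes^F y)$. Products are applicative componentwise. We will use the following examples, where $M$ is a monoid and $\Lambda$ is a ring, not necessarily commutative.

- The constant functor $K_MA=M$ and the writer functor $\mathrm{Wr}_MA=M\times A$.
- The pair functor $RA=A\times A$, which has an applicative morphism $\mathrm{fst}:R\to\mathrm{Id}$.
- The functor $L_\Lambda A$ of finite formal sums $\sum_i\lambda_i\langle a_i\rangle$. Here $\mathrm{pure}\,a=\langle a\rangle$, and $\otimes$ is the biadditive extension of $\lambda\langle a\rangle\otimes\mu\langle b\rangle=\lambda\mu\langle(a,b)\rangle$.
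- The monads $\mathrm{Maybe}\,A=A+\{\mathrm{nothing}\}$ and $\mathrm{St}\,A=(\mathbb N\to A\times\mathbb N)$, with effects run from left to right.

Elements of $F1$ are called *scalars*. They form a monoid that acts on both sides of every $FA$ through $\otimes$, and
$$g\cdot\mathrm{pure}\,a=\mathrm{pure}\,a\cdot g=F(\star\mapsto a)(g).$$
If $u$ is an invertible scalar, then $x\mapsto u\cdot x\cdot u^{-1}$ is an applicative automorphism of $F$. More generally, $FZ$ is a monoid for every monoid $Z$, and $FK_Z=K_{FZ}$.

Call $F$ *proper* if it preserves injections. An injection with nonempty domain splits and is preserved by every functor, so this condition only concerns maps out of $\emptyset$. All the examples above are proper. Proper applicatives are closed under composition, products, sub-applicatives and isomorphism.

Fix a monoid $W$ of binding contexts. Let $\mathrm{extr}:W\times A\to A$ be the projection, and put $(g\odot w)(w',b)=g(ww',b)$.

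**Definition 2.2** ([1, Definition 4.1]). A *Kleisli-presented DTM* is a set-forming operation $T$ with operations
$$\mathrm{ret}:A\to TA,\qquad \mathrm{binddt}_F:(W\times A\to F(TB))\to TA\to F(TB),$$
for all sets $A,B$ and all applicatives $F$, satisfying
$$\mathrm{binddt}_{\mathrm{Id}}(\mathrm{ret}\circ\mathrm{extr})=\mathrm{id},\tag{id}$$
$$\mathrm{binddt}_F\,f\,(\mathrm{ret}\,a)=f(1_W,a),\tag{ret}$$
$$F(\mathrm{binddt}_G\,g)\circ\mathrm{binddt}_F\,f=\mathrm{binddt}_{FG}\big((w,a)\mapsto F(\mathrm{binddt}_G(g\odot w))(f(w,a))\big),\tag{comp}$$
$$\phi\circ\mathrm{binddt}_F\,f=\mathrm{binddt}_G(\phi\circ f).\tag{mor}$$
In (mor), $\phi:F\to G$ ranges over all applicative morphisms.

For lambda terms, $TA$ is the set of syntax trees with leaves in $A$, and $W$ records the binders above a leaf. The function $\mathrm{binddt}_F\,f$ replaces each leaf $a$ in context $w$ by the result of $f(w,a)$, collecting the effects in order.

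DTMs are defined in [1] as monoids in a monoidal category $\mathbf{DecTrav}_W$ of decorated traversable functors. We need only the following fact about that category.

**Theorem 2.3** ([1, Theorem 4.2]). *Monoids in $\mathbf{DecTrav}_W$ correspond bijectively to Kleisli-presented DTMs with the same underlying set-forming operation.*

## 3 Traversals without Naturality

We first set aside the monad and the decoration. In this section $\mathcal A$ is either the class of proper applicatives or the class of all applicatives. The proofs are the same in both cases.

**Definition 3.1.** A *pretraversal* of a functor $T$ is a family of natural transformations $\delta_F:TF\to FT$, for $F\in\mathcal A$, such that
$$\delta_F\circ T(\mathrm{pure})=\mathrm{pure},\tag{3.1}$$
$$\delta_{FG}=F(\delta_G)\circ\delta_F.\tag{3.2}$$
An applicative morphism $\phi:F\to G$ is *respected* if $\delta_G\circ T\phi=\phi\circ\delta_F$.

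Each $\delta_F$ is natural in its set argument, but no naturality in $F$ is assumed. Fix a pretraversal. We first show that isomorphisms are respected. We then use isomorphisms between suitable composites to reach other morphisms.

### 3.1 Isomorphisms

**Lemma 3.2.**

1. *The morphisms $\mathrm{pure}:\mathrm{Id}\to F$ and $F\to K_1$ are respected.*
2. *Respected morphisms are closed under composition and under whiskering on either side.*
3. *If $\psi$ and $\psi\circ\phi$ are respected and $\psi$ has injective components, then $\phi$ is respected.*
4. *Every isomorphism is respected.*

*Proof.* By (3.1), $\delta_{\mathrm{Id}}=\mathrm{id}$ and $\mathrm{pure}$ is respected. The claims about $K_1$ and about composition are immediate. If $\phi:F\to G$ is respected and $H\in\mathcal A$, then (3.2) and the naturality of $\delta_H$ and $\phi$ give
$$\delta_{HG}\circ TH\phi=H(\delta_G\circ T\phi)\circ\delta_H=H\phi\circ\delta_{HF},$$
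$$\delta_{GH}\circ T\phi=G(\delta_H)\circ\phi\circ\delta_F=\phi\circ\delta_{FH}.$$
For (3), the hypotheses give $\psi\circ\delta_G\circ T\phi=\psi\circ\phi\circ\delta_F$, and we cancel $\psi$.

For (4), let $\phi:F\to G$ be an isomorphism, and suppose first that $F$ is injective on objects. Define sets $JX$ and bijections $j_X:X\to JX$ as follows. If $X=FA$, put $JX=GA$ and $j_X=\phi_A$. Otherwise put $JX=X$ and $j_X=\mathrm{id}$. Transport the applicative structure of $\mathrm{Id}$ along $j$:
$$Jf=j\circ f\circ j^{-1},\qquad \mathrm{pure}^J=j,\qquad x\otimes^Jy=j(j^{-1}x,j^{-1}y).$$
Since $\phi$ is natural and preserves $\mathrm{pure}$ and $\otimes$, the applicatives $JF$ and $G$ are equal. Moreover $\phi$ is $\mathrm{pure}^J$ whiskered by $F$, so it is respected.

For general $F$, let $F'A=\{A\}\times FA$, with structure transported along the projection $\chi:F'\cong F$. This functor is injective on objects, because $FA$ is nonempty whenever $A$ is. Hence $\chi$ and $\phi\circ\chi$ are respected. The inverse of a respected isomorphism is respected, so $\phi=(\phi\circ\chi)\circ\chi^{-1}$ is too. ∎

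### 3.2 Folds

By naturality, all components of $\delta_{K_M}$ are the same function $\mathrm{fold}_M:TM\to M$. We call a monoid homomorphism respected when the induced morphism of constant applicatives is.

**Lemma 3.3.** *Every monoid homomorphism $h:M\to N$ is respected.*

*Proof.* For any monoid $Z$, the homomorphisms $1\to Z$ and $Z\to1$ are respected, the first by (3.1) at the set $1$. By whiskering, so are $F1\to FZ$ and $FZ\to F1$ for every $F\in\mathcal A$. Taking $F=\mathrm{Wr}_M$ and $Z=N$ shows that the first projection from $E=M\times N$ is respected. By the symmetry isomorphism, so is the second.

Let $\Lambda$ be the ring of $2\times2$ matrices over the monoid ring $\mathbb ZN$, and put
$$\rho(m,n)=\begin{pmatrix}h(m)&0\\0&n\end{pmatrix},\qquad \varepsilon=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
Then $\rho:E\to\Lambda$ is a multiplicative homomorphism, and $\rho(m,n)$ commutes with $\varepsilon$ exactly when $n=h(m)$. Define a sub-applicative of $K_E\times L_\Lambda$ by
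$$FA=\{(e,v):\text{the coefficients of }v\text{ sum to }\rho(e)\}.$$
We have $F1\cong E$. For a two-element monoid $Z=\{1,z\}$, we therefore get a respected homomorphism
$$j:E\to FZ,\qquad j(e)=(e,\rho(e)\langle1\rangle).$$

In the ring $L_\Lambda Z$, the element $\nu=\varepsilon\langle z\rangle-\varepsilon\langle1\rangle$ has square zero and coefficient sum zero. So $u=(1,1+\nu)$ is an invertible element of the monoid $FZ$. Let $\gamma$ be conjugation by $u$. Then $\gamma$ is respected, and it fixes $j(e)$ exactly when $e$ lies on the graph of $h$.

Given $t\in TM$, put $t'=t[m\mapsto(m,hm)]$. Then $t'[\gamma\circ j]=t'[j]$, so $\gamma$ fixes $j(\mathrm{fold}_E\,t')$. Hence
$$\mathrm{fold}_E\,t'=(\mathrm{fold}_M\,t,\ \mathrm{fold}_N(t[h]))$$
lies on the graph of $h$, as required. ∎

For $t\in TY$, let $\ell(t)\in Y^*$ be the fold of the image of $t$ in $T(Y^*)$. If $\ell(t)=y_1\cdots y_n$, then Lemma 3.3 gives
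$$\mathrm{fold}_M(t[g])=g(y_1)\cdots g(y_n),\qquad \ell(t[a])=a(y_1)\cdots a(y_n)\tag{3.3}$$
for all $g:Y\to M$ and $a:Y\to A$. We do not yet know that $\ell(t)$ lists everything on which $t$ depends.

### 3.3 Pairs

The size bound is used only in the next lemma. We need Pospíšil's theorem that an infinite set $I$ carries $2^{2^{|I|}}$ ultrafilters [13].

**Lemma 3.4.** *If $T$ is moderate, then $\mathrm{fst}:R\to\mathrm{Id}$ is respected.*

*Proof.* A functor preserving finite products is applicative, with $\otimes$ inverse to the canonical comparison map. These structures are compatible with composition, and every natural transformation between such functors is applicative. By the Yoneda lemma, $\mathrm{pure}$ is the only natural transformation from $\mathrm{Id}$ to such a functor.

For an ultrafilter $U$ on $I$, let $G_UA=A^I/U$ be the ultrapower, and let $E_U=\mathrm{Id}\times G_U$. Both preserve finite products and injections. We first show that
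$$r:R\to E_U,\qquad r(a,b)=(a,\mathrm{pure}\,b)$$
is respected. Let $HA$ be the colimit of
$$A\to G_UA\to G_U^2A\to\cdots,$$
where the map out of $G_U^nA$ is the component of $\mathrm{pure}$ at that set. Then $H$ preserves finite products and injections, and $\mathrm{pure}^H$ is injective. Dropping the first term of the chain gives $HG_U\cong H$. Hence there is an isomorphism
$$\alpha:HE_U\cong H\times HG_U\cong H\times H\cong HR.$$
Viewed as a map into $H\times H$, the composite $\alpha\circ\mathrm{pure}^H\circ r$ is a product of two natural transformations $\mathrm{Id}\to H$. It therefore equals $\mathrm{pure}^H:R\to HR$, which is respected. Since $\alpha\circ\mathrm{pure}^H$ is respected and injective, Lemma 3.2(3) shows that $r$ is respected.

Now let $t\in TY$, where $Y=A\times A$. If $A$ is empty, (3.1) gives the claim. Otherwise choose an infinite $I$ with $|I|\ge|Y|$ and $|TI|<2^{2^{|I|}}$. Put $Z=(I+1)\times Y$, so that $|TZ|=|TI|$. For each ultrafilter $U$ on $I$, define
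$$x_U:Y\to E_UZ,\qquad x_U(y)=\big((\star,y),\ (i\mapsto(i,y))/U\big).$$
Let $e_U\in TZ$ be the first component of $\delta_{E_U}(t[x_U])$. By counting, $e_U=e_{U'}$ for some $U\ne U'$.

Choose $V\in U$ with $I\setminus V\in U'$. Define $f:Z\to A$ by $f(i,(a,b))=b$ when $i\in V$, and $f(i,(a,b))=a$ otherwise, including when $i=\star$. Then
$$E_Uf\circ x_U=r,\qquad E_{U'}f\circ x_{U'}=\mathrm{pure}\circ\mathrm{fst}.$$
Since $r$ is respected, the first equation gives $e_U[f]=\mathrm{fst}(\delta_R\,t)$. By (3.1), the second gives $e_{U'}[f]=t[\mathrm{fst}]$. These two elements are equal. ∎

### 3.4 Scalars

For Lemmas 3.5–3.8, **assume that $\mathrm{fst}:R\to\mathrm{Id}$ is respected**.

**Lemma 3.5.** *For $t\in T(M\times A)$,*
$$\delta_{\mathrm{Wr}_M}(t)=(\mathrm{fold}_M(t[\mathrm{fst}]),\ t[\mathrm{snd}]).$$
*Hence every monoid homomorphism induces a respected morphism of writer functors.*

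*Proof.* The projection $\mathrm{Wr}_M\to\mathrm{Wr}_MK_1\cong K_M$ is respected by Lemma 3.2. This gives the first component.

Consider the morphisms $p,q:R\,\mathrm{Wr}_M\to\mathrm{Wr}_M$ that send $((m,a),(m',a'))$ to $(m,a)$ and $(m',a)$ respectively. The morphism $p$ is a whiskering of $\mathrm{fst}$. The morphism $q$ is $p$ preceded by the automorphism exchanging $m$ and $m'$. So both are respected. For $s=t[(m,a)\mapsto((m,a),(1,a))]$ we obtain
$$p(\delta_{R\mathrm{Wr}_M}s)=\delta_{\mathrm{Wr}_M}t,\qquad q(\delta_{R\mathrm{Wr}_M}s)=(1,t[\mathrm{snd}]),$$
using (3.1) for the second equation. Since $p$ and $q$ have the same second component, the formula follows. The last claim then follows from Lemma 3.3. ∎

**Lemma 3.6.** *Let $X$ be a set and $M$ a monoid. Every ring homomorphism $k:\mathbb ZX^*\to\mathbb ZM$ induces a respected morphism $L_{\mathbb ZX^*}\to L_{\mathbb ZM}$.*

*Proof.* There is an isomorphism $L_{\mathbb ZM}\cong L_{\mathbb Z}\mathrm{Wr}_M$, natural in $M$. So ring maps induced by monoid homomorphisms give respected morphisms. Ring isomorphisms do too, by Lemma 3.2(4).

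Let $M'$ be the free product of $M$ and $X^*$. The ring $\mathbb ZM'$ is obtained from $\mathbb ZM$ by freely adjoining the elements of $X$. It has an automorphism that fixes $\mathbb ZM$ and sends $x\mapsto x+k(x)-1$, with inverse $x\mapsto x-k(x)+1$. Now $k$ is the composite of the inclusion $\mathbb ZX^*\to\mathbb ZM'$, this automorphism, and the map $\mathbb ZM'\to\mathbb ZM$ that fixes $M$ and sends each $x$ to $1$. The first and last are induced by monoid homomorphisms. ∎

Let $\Lambda=\mathbb ZM$, and let $g:Y\to\Lambda$ and $a:Y\to A$ be functions. The composite
$$\mathrm{Wr}_{Y^*}\xrightarrow{\ \mathrm{pure}\ }L_{\mathbb Z}\mathrm{Wr}_{Y^*}\cong L_{\mathbb ZY^*}\longrightarrow L_\Lambda$$
induced by $g$ is respected. So for $t\in TY$ with $\ell(t)=y_1\cdots y_n$,
$$\delta_{L_\Lambda}\big(t[y\mapsto g(y)\langle ay\rangle]\big)=g(y_1)\cdots g(y_n)\,\langle t[a]\rangle.\tag{3.4}$$

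**Lemma 3.7.** *If $a,b:Y\to A$ agree on the letters of $\ell(t)$, then $t[a]=t[b]$.*

*Proof.* Take $\Lambda=\mathbb Z$, and let $g$ be the indicator function of the letters of $\ell(t)$. Then $g(y)\langle ay\rangle=g(y)\langle by\rangle$ for every $y$. Equation (3.4) gives $\langle t[a]\rangle=\langle t[b]\rangle$. ∎

The main step extends (3.4) to an arbitrary applicative. We place a pure traversal and an unknown traversal in two diagonal blocks of a matrix, and compare them by conjugation.

**Lemma 3.8.** *Let $F\in\mathcal A$, $g:Y\to F1$ and $t\in TY$, with $\ell(t)=y_1\cdots y_n$. Then*
$$\delta_F\big(t[y\mapsto g(y)\cdot\mathrm{pure}\,y]\big)=g(y_1)\cdots g(y_n)\cdot\mathrm{pure}\,t.$$

*Proof.* Put $x_0(y)=\mathrm{pure}\,y$, $x_1(y)=g(y)\cdot\mathrm{pure}\,y$ and $d_i=\delta_F(t[x_i])$. Put $p_j=g(y_1)\cdots g(y_j)$, with $p_0=1$. Since $d_0=\mathrm{pure}\,t$, we must show that $d_1=d_0\cdot p_n$.

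*Step 1: a generic expansion.* Let $X$ consist of $2n$ letters $\xi_1,\dots,\xi_n,\xi'_1,\dots,\xi'_n$, and define $\pi:X\to Y$ by $\pi\xi_j=\pi\xi'_j=y_j$. Define integers $c_s$, almost all zero, by
$$\delta_{L_{\mathbb Z}}\Big(t\Big[y\mapsto\sum_{\pi\xi=y}\langle\xi\rangle\Big]\Big)=\sum_{s\in TX}c_s\langle s\rangle.$$
Use naturality along $\xi\mapsto(\xi,\xi):X\to X^*\times X$, then (3.2) and Lemma 3.5. Under $L_{\mathbb ZX^*}\cong L_{\mathbb Z}\mathrm{Wr}_{X^*}$, the result is
$$\delta_{L_{\mathbb ZX^*}}\Big(t\Big[y\mapsto\sum_{\pi\xi=y}\xi\langle\xi\rangle\Big]\Big)=\sum_sc_s\,\ell(s)\langle s\rangle.\tag{3.5}$$
Push (3.5) forward along $\pi$ and evaluate its left side by (3.4):
$$\Big(\sum_{\pi\xi=y_1}\xi\Big)\cdots\Big(\sum_{\pi\xi=y_n}\xi\Big)\langle t\rangle=\sum_sc_s\,\ell(s)\langle s[\pi]\rangle.$$
Compare the coefficients of the words $\omega_0=\xi_1\cdots\xi_n$ and $\omega_1=\xi'_1\cdots\xi'_n$. This gives
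$$\sum_{\ell(s)=\omega_i}c_s\langle s[\pi]\rangle=\langle t\rangle\qquad(i=0,1).\tag{3.6}$$

*Step 2: two matrix entries.* Let indices range over $\{0,\dots,n,0',\dots,n'\}$. Let $M$ be the monoid consisting of a unit, an absorbing element $o$, and elements $m_{ab}$, where $m_{ab}m_{cd}$ is $m_{ad}$ if $b=c$ and $o$ otherwise. In $\Lambda=\mathbb ZM$, the nonzero elements $e_{ab}=m_{ab}-o$ multiply as matrix units: $e_{ab}e_{cd}$ is $e_{ad}$ if $b=c$ and $0$ otherwise.

Define a ring homomorphism $k:\mathbb ZX^*\to\Lambda$ and a function $x:X\to FY$ by
$$k\xi_j=e_{j-1,j},\qquad k\xi'_j=e_{(j-1)',j'},\qquad x\xi_j=x_0(y_j),\qquad x\xi'_j=x_1(y_j).$$
Put
$$z(y)=\sum_{\pi\xi=y}k(\xi)\langle x\xi\rangle\in L_\Lambda FY,\qquad \Delta=\delta_{L_\Lambda F}(t[z]).$$
From (3.5), Lemma 3.6, naturality along $x$, and (3.2), we get
$$\Delta=\sum_sc_s\,k(\ell(s))\,\langle\delta_F(s[x])\rangle.$$

The scalars of $L_\Lambda F$ form the ring $L_\Lambda(F1)$, which acts biadditively on each $L_\Lambda FB$. We identify $\lambda\in\Lambda$ with the scalar $\lambda\langle1\rangle$.

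For a word $\omega\in X^*$, the product $e_{00}k(\omega)e_{nn}$ is $e_{0n}$ if $\omega=\omega_0$ and is zero otherwise. The same holds for $\omega_1$ with primed indices. If $\ell(s)=\omega_i$, then $x$ and $x_i\circ\pi$ agree on the letters of $\ell(s)$, so $s[x]=s[\pi][x_i]$ by Lemma 3.7. Applying $L_{\mathbb Z}(\delta_F\circ Tx_i)$ to (3.6) now yields
$$e_{00}\,\Delta\,e_{nn}=e_{0n}\langle d_0\rangle,\qquad e_{0'0'}\,\Delta\,e_{n'n'}=e_{0'n'}\langle d_1\rangle.\tag{3.7}$$

*Step 3: conjugation.* Consider the scalar $\nu=\sum_{j=0}^ne_{jj'}\langle p_j\rangle$. It has square zero, so $1+\nu$ is invertible. Since $p_{j-1}g(y_j)=p_j$,
$$z(y)\,\nu=\sum_{j:\,y_j=y}e_{j-1,j'}\langle p_j\cdot\mathrm{pure}\,y\rangle=\nu\,z(y).$$
Thus conjugation by $1+\nu$ fixes every $z(y)$. It is a respected automorphism of $L_\Lambda F$, so it also fixes $\Delta$. That is, $\Delta\nu=\nu\Delta$.

Multiply this equation by $e_{00}$ on the left and by $e_{n'n'}$ on the right. We have $\nu e_{n'n'}=e_{nn}e_{nn'}\langle p_n\rangle$ and $e_{00}\nu=e_{00'}e_{0'0'}$. So (3.7) gives
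$$e_{0n'}\langle d_0\cdot p_n\rangle=e_{0n'}\langle d_1\rangle.$$
Since $e_{0n'}\ne0$, we conclude that $d_1=d_0\cdot p_n$. ∎

### 3.5 Shapes

The *shape* of $t\in TA$ is its image $\mathrm{sh}(t)\in T1$. For $s\in T1$, let $n_s$ be the length of $\ell(s)$. Define the natural map
$$\theta_A:TA\to A^*\times T1,\qquad\theta_A(t)=(\ell(t),\mathrm{sh}(t)).$$

**Theorem 3.9.** *Let $\delta$ be a pretraversal of $T$. Suppose that $T$ is moderate, or more generally that $\mathrm{fst}:R\to\mathrm{Id}$ is respected. Then $\theta$ induces a natural bijection*
$$TA\cong\sum_{s\in T1}A^{n_s}.$$
*Write $s(a_1,\dots,a_n)$ for the element with shape $s$ and list $a_1\cdots a_n$. If $F$ is proper, or if $F\in\mathcal A$ and $TA\neq\emptyset$, then for all $x_1,\dots,x_n\in FA$,*
$$\delta_F(s(x_1,\dots,x_n))=F\big(\vec a\mapsto s(\vec a)\big)(x_1\otimes\cdots\otimes x_n).\tag{3.8}$$
*In particular, every morphism between proper applicatives is respected.*

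*Proof.* By Lemma 3.4 we may assume that $\mathrm{fst}$ is respected. Let $F\in\mathcal A$, $x:Y\to FA$ and $t\in TY$, with $\ell(t)=y_1\cdots y_n$. The elements
$$g(y)=F(a\mapsto(a,\star))(xy)\in F(A^*\times1)$$
are scalars of $F'=F\,\mathrm{Wr}_{A^*}$. Apply Lemma 3.8 to $F'$ and push forward along $Y\to1$:
$$\delta_{F'}(t[g])=g(y_1)\cdots g(y_n)\cdot\mathrm{pure}(\mathrm{sh}\,t).$$
Expanding the left side by (3.2) and Lemma 3.5, this reads
$$F(\theta_A)(\delta_F(t[x]))=F\big(\vec a\mapsto(a_1\cdots a_n,\mathrm{sh}\,t)\big)(xy_1\otimes\cdots\otimes xy_n).\tag{3.9}$$

We next show that $\theta_A$ is a bijection onto the set of pairs $(w,s)$ in which $w$ has length $n_s$. It lands in this set by (3.3).

Suppose that $A$ is nonempty, and let $\theta_A(t)=(a_1\cdots a_n,s)$. Define $x:A\to\mathrm{St}(\mathbb N\times A)$ by $x(a)(i)=((i+1,a),i+1)$. Let $t'\in T(\mathbb N\times A)$ be the value returned by $\delta_{\mathrm{St}}(t[x])$ from state $0$. It has three properties.

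- By (3.9), $t'$ has shape $s$ and list $(1,a_1)\cdots(n,a_n)$.
- Each $\mathrm{St}(\mathrm{snd})(xa)$ is a scalar times $\mathrm{pure}\,a$. So $t'[\mathrm{snd}]=t$ by Lemma 3.8.
- The function $\mathrm{St}(\mathrm{fst})\circ x$ is constant, with a value independent of $A$. So $v_s=t'[\mathrm{fst}]\in T\mathbb N$ depends only on $s$.

Choose $\bar a:\mathbb N\to A$ with $\bar a(j)=a_j$ for $1\le j\le n$. Lemma 3.7 gives
$$t=t'[\mathrm{snd}]=t'[\bar a\circ\mathrm{fst}]=v_s[\bar a].$$
Thus $\theta_A$ is injective. Every $s\in T1$ has such a $v_s$, by taking $A=1$ and $t=s$. The elements $v_s[\bar a]$ then realize every list of length $n_s$, which proves surjectivity.

For $A=\emptyset$, define $d:T1\to\mathrm{Maybe}(T\emptyset)$ by $d(s)=\delta_{\mathrm{Maybe}}(s[\star\mapsto\mathrm{nothing}])$. There is only one function $\emptyset\to\mathrm{Maybe}\,\emptyset$, so (3.1) gives $d(\mathrm{sh}\,t)=\mathrm{pure}\,t$ for $t\in T\emptyset$. Hence $\theta_\emptyset$ is injective. If $n_s=0$, then (3.9) shows that $d(s)=\mathrm{pure}\,t$ for some $t\in T\emptyset$ of shape $s$. This proves surjectivity.

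Finally, $F(\theta_A)$ is injective when $F$ is proper or $TA\ne\emptyset$. In either case, (3.9) with $Y=FA$ and $x=\mathrm{id}$ gives (3.8). The right side of (3.8) commutes with applicative morphisms. ∎

Syntax with several sorts of variables calls for functors of several arguments. The naturality statement carries over.

**Corollary 3.10.** *Let $S$ be a set, and let $T:\mathbf{Set}^S\to\mathbf{Set}$ be a functor whose restriction to constant families is moderate. Suppose that natural maps $\delta_F:T((FA_i)_i)\to FT((A_i)_i)$, for proper $F$, satisfy (3.1) and (3.2). Then they commute with all morphisms between proper applicatives.*

*Proof.* Theorem 3.9 proves this at constant families. Given $(A_i)_i$, let $A$ be their sum, with inclusions $\iota_i$ and partial inverses $r_i:A\to\mathrm{Maybe}\,A_i$. Then $\delta_{\mathrm{Maybe}}\circ Tr\circ T\iota=\mathrm{pure}$, so $T\iota$ is injective. For $\phi:F\to G$, the two sides of the required equation agree after the injection $G(T\iota)$, by naturality and the constant case. ∎

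## 4 A Three-Law Representation for DTMs

**Definition 4.1.** A *reduced presentation* is a set-forming operation $T$ with operations $\mathrm{ret}$ and $\mathrm{binddt}_F$, for proper $F$, that satisfy (ret), (comp) and
$$\mathrm{binddt}_F(\mathrm{pure}\circ\mathrm{ret}\circ\mathrm{extr})=\mathrm{pure}.\tag{pure}$$

Every Kleisli-presented DTM restricts to a reduced presentation, because (pure) follows from (id) and the instance $\phi=\mathrm{pure}$ of (mor).

**Theorem 4.2.** *For a reduced presentation over any monoid $W$, the following are equivalent.*

1. *It is the restriction of a Kleisli-presented DTM.*
2. *$T$ is moderate.*
3. *The law (mor) holds for the single morphism $\mathrm{fst}:R\to\mathrm{Id}$.*

*The DTM in (1) is unique. Hence monoids in $\mathbf{DecTrav}_W$ correspond bijectively to moderate reduced presentations.*

*Suppose in addition that $T$ is moderate and that $\mathrm{binddt}$ is given, and satisfies the three laws, for all applicatives. Then it agrees with this DTM on every $f:W\times A\to F(TB)$ such that $F$ is proper or $TB\ne\emptyset$. In particular, it satisfies (mor) in full if $T\emptyset\ne\emptyset$.*

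*Proof.* By Lemma A.1 in the appendix, the three laws make $T$ a functor with a pretraversal $\delta$, and
$$\mathrm{binddt}_F\,f=F(\mathrm{join})\circ\delta_F\circ Tf\circ\mathrm{dec}\tag{4.1}$$
for maps $\mathrm{join}$ and $\mathrm{dec}$ independent of $F$. The same lemma shows that (mor) holds for $\phi$ exactly when $\phi$ is respected.

Clearly (1) implies (3). Lemma 3.4 shows that (2) implies (3). Assume (3). Theorem 3.9 gives $|TI|\le|I|$ for every infinite $I$ with $|I|\ge|T1|$, which proves (2).

To prove (1), define $\delta_F$ for every applicative by (3.8), and then define $\mathrm{binddt}_F$ by (4.1). By Theorem 3.9 this extends the given operation. It satisfies (id). It also satisfies (mor), since (3.8) is natural in $F$.

For the other two laws we use free applicatives [8, 11]. Given any $f:X\to FC$, put
$$F'D=\sum_{n\ge0}X^n\times(C^n\to D).$$
This is a proper applicative: $\mathrm{pure}$ is the summand $n=0$, and $\otimes$ concatenates the tuples and takes the product of the functions. We have $f=\phi\circ f'$, where $f'(x)=(x,\mathrm{id})$ and $\phi:F'\to F$ is the applicative morphism
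$$\phi(x_1,\dots,x_n,h)=Fh(fx_1\otimes\cdots\otimes fx_n).$$
By (mor), $\mathrm{binddt}_F\,f=\phi\circ\mathrm{binddt}_{F'}\,f'$. Any DTM extending the presentation satisfies this equation, so the extension is unique. The equation also transfers (ret) from $F'$ to $F$.

For (comp), factor $g=\psi\circ g'$ in the same way, and let $\chi=F\psi\circ\phi:F'G'\to FG$. For each $w\in W$,
$$F(\mathrm{binddt}_G(g\odot w))\circ\phi=\chi\circ F'(\mathrm{binddt}_{G'}(g'\odot w)).$$
With (mor), this shows that each side of (comp) for $f,g$ is $\chi$ composed with the same side for $f',g'$. Those sides agree because $F'$ and $G'$ are proper. This proves (1), and Theorem 2.3 gives the correspondence with monoids.

For the last assertion, apply Lemma A.1 and Theorem 3.9 with $\mathcal A$ the class of all applicatives. Equation (4.1) uses $\delta_F$ at the set $TB$, and $T(TB)$ is nonempty if $TB$ is. So (3.8) applies in both stated cases. If $T\emptyset$ is nonempty, then so is every $TB$. ∎

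One consequence is a gap in the possible sizes. The functor underlying a reduced presentation is either a finitary container, or it satisfies $|TI|\ge2^{2^{|I|}}$ for all sufficiently large $I$.

### 4.1 Sharpness

The second alternative occurs, with equality.

**Theorem 4.3.** *For every $W$ there is a structure that satisfies (pure), (ret) and (comp) for all applicatives, has $|TA|=2^{2^{|A|}}$ for every infinite $A$, and does not satisfy (mor).*

*Proof.* Let $A_\bot=A+\{\bot\}$, and let $\mathrm{Eq}(A_\bot)$ be its set of equivalence relations. Put
$$TA=A+\mathcal P(\mathrm{Eq}(A_\bot)),$$
with $\mathrm{ret}$ the left injection. For infinite $A$ this set has the stated cardinality. We use $q$ for elements of the right summand.

Let $c:TB\to B_\bot$ send $\mathrm{ret}\,b$ to $b$ and every $q$ to $\bot$. For $f:W\times A\to F(TB)$, define $\bar f:A_\bot\to F(B_\bot)$ by
$$\bar f(a)=Fc(f(1_W,a)),\qquad\bar f(\bot)=\mathrm{pure}\,\bot.$$
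Write $\ker k$ for the kernel relation of a function $k$. For $q\subseteq\mathrm{Eq}(A_\bot)$, define $f_*q\subseteq\mathrm{Eq}(B_\bot)$ by
$$\ker k\in f_*q\iff\ker(Fk\circ\bar f)\in q,$$
where $k$ is any function with domain $B_\bot$. The right side depends only on $\ker k$. Indeed, $k$ is a quotient map followed by an injection with nonempty domain, and $F$ preserves that injection. Now set
$$\mathrm{binddt}_F\,f\,(\mathrm{ret}\,a)=f(1_W,a),\qquad\mathrm{binddt}_F\,f\,q=\mathrm{pure}(f_*q).$$
The law (ret) holds by definition, and it implies (pure) and (comp) on elements $\mathrm{ret}\,a$. It remains to check those two laws on $q$.

For (pure), let $f=\mathrm{pure}\circ\mathrm{ret}\circ\mathrm{extr}$. Then $\bar f=\mathrm{pure}$, so $Fk\circ\bar f=\mathrm{pure}\circ k$. If every component of $\mathrm{pure}$ is injective, then $f_*q=q$. Otherwise $\mathrm{pure}\,u=\mathrm{pure}\,v$ for some distinct $u,v$. Naturality along a function sending $u$ to $f_*q$ and $v$ to $q$ then gives $\mathrm{pure}(f_*q)=\mathrm{pure}\,q$.

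For (comp), let $h$ be the argument of $\mathrm{binddt}_{FG}$ on its right side. Checking the two summands of $TB$ gives $Gc\circ\mathrm{binddt}_G\,g=\bar g\circ c$. Hence $\bar h=F\bar g\circ\bar f$, and
$$\begin{aligned}\ker k\in g_*f_*q&\iff\ker(Gk\circ\bar g)\in f_*q\\&\iff\ker(FGk\circ F\bar g\circ\bar f)\in q\\&\iff\ker k\in h_*q.\end{aligned}$$
So both sides of (comp) send $q$ to $\mathrm{pure}^{FG}(h_*q)$.

Since $T$ is not moderate, Theorem 4.2 shows that (mor) fails at $\mathrm{fst}$. ∎

**Lemma 4.4.** *Even for moderate $T$, none of (pure), (ret) and (comp) follows from the other two. Moreover, (id), (ret) and (comp) together do not imply (pure).*

*Proof.* To violate only (ret), take $TA=\{0,1\}$, $\mathrm{ret}\,a=0$ and $\mathrm{binddt}_F\,f=\mathrm{pure}$.

For the other two examples take $TA=A+\{0,1\}$, with $\mathrm{ret}$ the left injection, and define $\mathrm{binddt}$ on $A$ by (ret). It remains to give its value at $e\in\{0,1\}$.

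To violate only (comp), return $\mathrm{pure}\,e$ when $A=B$ and $f=\mathrm{pure}\circ\mathrm{ret}\circ\mathrm{extr}$, and return $\mathrm{pure}\,0$ otherwise. Renaming twice along the swap of a two-element set sends $1$ to $0$, whereas renaming along the identity fixes $1$.

To violate (pure), return $\mathrm{pure}\,e$ when $\mathrm{pure}^F$ is a natural isomorphism, and return $\mathrm{pure}\,0$ otherwise. Then (id) holds and (pure) fails at $R$. For (comp), it suffices to show that $\mathrm{pure}^{FG}$ is invertible exactly when both $\mathrm{pure}^F$ and $\mathrm{pure}^G$ are. One direction is clear. For the other, write
$$\mathrm{pure}^{FG}_A=F(\mathrm{pure}^G_A)\circ\mathrm{pure}^F_A=\mathrm{pure}^F_{GA}\circ\mathrm{pure}^G_A.$$
If these maps are bijections, the first factorization shows that every component of $\mathrm{pure}^F$ is injective. The second then shows that $\mathrm{pure}^G$ is bijective, and the first shows that $\mathrm{pure}^F$ is bijective. ∎

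## 5 Related Work

The closest result is the representation theorem of Dunn, Tannen and Zdancewic [1], on which Theorem 4.2 builds. DTMs were introduced in [2] and are developed further in Dunn's dissertation [3]. Both presentations in [1] assume naturality for all applicative morphisms.

The purity and composition laws for traversals appear in Gibbons and Oliveira [5]. Jaskelioff and Rypacek [6] state two laws in Haskell, but include naturality in their definition over sets. They use it to derive purity from the identity law. In Haskell, naturality is attributed to parametricity [10], following Voigtländer [9]. We know of no earlier derivation from the other laws without such a uniformity assumption.

Bird et al. [7] and Jaskelioff and O'Connor [8] proved that lawful traversals are those of finitary containers. Their arguments need naturality to pass from a free applicative to an arbitrary one. Coalgebraic presentations such as the one in [8] build that law in, since they define every instance of the traversal from the free one. Theorem 3.9 reaches the same classification, over proper applicatives, without assuming the law. Its use of shapes, contents and numbering by a state effect comes from this literature.

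Two other techniques are borrowed. The block-matrix conjugations in Lemmas 3.3 and 3.8 adapt a standard argument from noncommutative function theory: a map that respects direct sums and similarities also respects intertwiners [12]. The functor $H$ in Lemma 3.4 is an ultralimit in the sense of Kochen [14].

Goncharov et al. [15] study distributive laws over the powerset monad. They prove uniqueness for a class containing the accessible functors, and show that uniqueness can fail outside it. Their results concern one fixed monad, but size plays a similar role. On its second summand, our example in Theorem 4.3 resembles their nonstandard laws in that it absorbs the effect and returns a pure value.

## 6 Conclusion and Future Work

A combinator satisfying the purity, unit and composition laws over proper applicatives determines a DTM exactly when its underlying operation is moderate. The threshold $2^{2^{|I|}}$ cannot be raised.

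Theorem 4.2 leaves one case open for a combinator that is given in advance on all applicatives. When $TB$ is empty and $F$ is not proper, we have not shown that the three laws force it to agree with the unique DTM extending its proper part.

Our proofs have not been mechanized. Lemma 3.2(4) uses equality of sets, and Lemma 3.4 uses choice, so they do not transfer directly to a constructive proof assistant. It would be useful to know whether invariance under isomorphisms, together with the single law for $\mathrm{fst}$, suffices constructively.
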